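\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Sum-Rate Capacity of the Two-User Poisson Multiple Access Channel with Non-Perfect Photon-Counting Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the peak-limited two-user Poisson multiple access channel whose one-bit photon-counting receiver is sampled at most once per dead time. Jiang, Gong, Wang and Xu expressed its sum-rate capacity as the largest of four candidate rates, assuming a small dead time. We give a short proof of their theorem that needs no such assumption. When each input is described by its probability of delivering no photon, the stationary points of the sum rate correspond to zeros of $\ln(s^2-1)-\kappa s-\delta$, for constants $\kappa$ and $\delta$. This function is strictly concave, so there are at most two. We then show that the optimal pair of duty cycles is unique and give an exact test for single-user transmission. The equivalence between several transmitters per user and one transmitter per user also follows without a small dead time.
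\end{abstract}

\begin{IEEEkeywords}
Poisson channel, multiple access, sum-rate capacity, dead time, MISO.
\end{IEEEkeywords}

\section{Introduction}
Weak optical signals, such as those of scattering links, are detected by counting photons, and the usual model for such links is the Poisson channel \cite{Wyner}. For an ideal counter, Lapidoth and Shamai \cite{LS} studied the Poisson multiple access channel (MAC) and found the sum-rate capacity for symmetric users. Ain-ul-Aisha, Lai, Liang and Shamai \cite{ALLS} treated two users with unequal peak powers, in both the single input single output (SISO) and the multiple input single output (MISO) cases. They showed that it can be optimal to silence one user.

A practical counter cannot separate photons that arrive within a dead time $\tau$ of each other. Jiang, Gong, Wang and Xu analyzed a sampled receiver of this kind for one user in \cite{JGWX1} and for two users in \cite{JGWX}. Their main result \cite[Theorem 2]{JGWX} gives the sum-rate capacity as the largest of two single-user rates and at most two two-user rates, provided that
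\begin{equation}\label{eq.small}
\tau\le\frac{\ln 2}{A_1+A_2+\Lambda_0}.
\end{equation}
Here $A_1,A_2$ are the peak arrival rates and $\Lambda_0$ is the background rate. The difficulty lies in counting the stationary points of a non-concave objective. Following \cite{ALLS}, they intersect a line with a curve, and they argue that the curve is convex through a chain of estimates on its second derivative, which uses (\ref{eq.small}). Their MISO result \cite[Theorem 5]{JGWX} requires a further two-stage optimization.

General two-user channels with binary output have also been studied. Watanabe \cite{Wat} reduced their sum-rate capacity to the binary-input case and gave optimality conditions of Karush--Kuhn--Tucker (KKT) type. B\"uhler and Wunder \cite{BW} showed that there is at most one interior stationary point if one symbol of one user makes the output independent of the other user. The present channel does not have that property.

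This paper proves both theorems of \cite{JGWX} without (\ref{eq.small}). The probability of seeing no photon is a product with one factor for each user, and we take these factors as coordinates. The stationary points then lie on a ray through the origin, and in a suitable parameter on that ray they are the zeros of a sum of two logarithms and an affine function. No estimate is needed to count them. The division into boundary and interior cases, and the elimination of the logarithm to obtain a line, come from \cite{ALLS,JGWX}. Moving an input to its extreme values while keeping a mean fixed is a standard idea \cite{Wyner,JGWX1,JGWX}. Our contribution is the choice of coordinates and parameter, together with its consequences. No result of these papers is used in the proofs. The limit $\tau\to0$ and the Schur-concavity properties studied in \cite{JGWX} are not revisited.

Section~\ref{sect.model} sets up the channel. Section~\ref{sect.siso} states the capacity theorem and identifies the optimal candidate. Sections~\ref{sect.sym} and~\ref{sect.miso} cover symmetric users and multiple transmitters. Section~\ref{sect.num} gives two examples, and Section~\ref{sect.concl} concludes. The proofs are in the Appendix, whose first two parts establish the capacity theorem.

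\section{System Model}\label{sect.model}
Logarithms are natural, and $h(q)=-q\ln q-(1-q)\ln(1-q)$. The function $h$ is strictly concave on $[0,1]$, with $h'(q)=\ln(1/q-1)$ for $0<q<1$.

Two independent users send waveforms $\Lambda_m(t)\in[0,A_m]$, $m=1,2$, where $0<A_m<\infty$. Given the waveforms, photons arrive as a Poisson process of rate $\Lambda_0+\Lambda_1(t)+\Lambda_2(t)$, where $\Lambda_0\ge0$. The receiver has dead time $\tau>0$ and sampling period $T_s\ge\tau$. Its $i$th sample is $1$ if a photon arrives in the window $(iT_s-\tau,iT_s]$, and $0$ otherwise. These assumptions hold throughout.

The windows are disjoint, so the channel is memoryless. As in \cite[Eq.~(7)]{JGWX}, the sum-rate capacity is therefore
\begin{equation}
C=\frac1{T_s}\sup I(\Lambda_1,\Lambda_2;Z),
\end{equation}
where $Z$ is one sample and the supremum is over independent random waveforms on its window $\mathcal W$. The prefactor $1/\tau$ in \cite[Theorem 2]{JGWX} corresponds to $T_s=\tau$.

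Define
\[
a=e^{-\tau A_1},\qquad b=e^{-\tau A_2},\qquad c=e^{-\tau\Lambda_0},\qquad
S_m=\exp\Big(-\int_{\mathcal W}\Lambda_m(t)\,\mathrm dt\Big).
\]
The pair $(S_1,S_2)$ lies in the rectangle $\mathcal R=[a,1]\times[b,1]$. Given the inputs, $Z=0$ with probability $cS_1S_2$. By independence,
\begin{equation}\label{eq.mi}
I(\Lambda_1,\Lambda_2;Z)=h(c\,\E S_1\,\E S_2)-\E\,h(cS_1S_2).
\end{equation}

\section{SISO Capacity for Two Users}\label{sect.siso}
\subsection{Candidate Solutions}
Call the input of user $m$ \emph{on-off with duty cycle $\mu_m$} if it equals $A_m$ on $\mathcal W$ with probability $\mu_m$ and equals $0$ on $\mathcal W$ otherwise. Waveforms that agree almost everywhere are identified. Both inputs are on-off exactly when $(S_1,S_2)$ is almost surely a corner of $\mathcal R$. We describe such inputs by the point $(x,y)\in\mathcal R$ with
\begin{equation}\label{eq.xy}
x=\E S_1=1-(1-a)\mu_1,\qquad y=\E S_2=1-(1-b)\mu_2 .
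\end{equation}
Their mutual information (\ref{eq.mi}) is $F(x,y)=h(cxy)-B(x,y)$, where
\begin{align*}
(1-a)(1-b)B(x,y)={}&(x-a)(y-b)h(c)+(1-x)(y-b)h(ca)\\
&+(x-a)(1-y)h(cb)+(1-x)(1-y)h(cab).
\end{align*}
Collecting terms gives
\begin{equation}\label{eq.F}
F(x,y)=h(q)-\delta q-\beta x-\gamma y-B(0,0),\qquad q=cxy,
\end{equation}
where, with $k_t(u)=h(tu)-t\,h(u)$,
\begin{equation}\label{eq.coef}
\beta=\frac{k_b(c)-k_b(ca)}{(1-a)(1-b)},\quad
\gamma=\frac{k_a(c)-k_a(cb)}{(1-a)(1-b)},\quad
\delta=\frac{h(c)-h(ca)-h(cb)+h(cab)}{c(1-a)(1-b)}.
\end{equation}
Both $\beta$ and $\gamma$ are positive, because $k_t'(u)=t\,[h'(tu)-h'(u)]>0$ for $t,u\in(0,1)$. By (\ref{eq.F}), $F$ is strictly concave in each variable separately.

\begin{theorem}\label{theo.onoff}
We have $C=T_s^{-1}\max_{\mathcal R}F$. A pair of inputs achieves $C$ if and only if both are on-off and the point (\ref{eq.xy}) maximizes $F$.
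\end{theorem}
\begin{proof}
See Appendix~\ref{app.onoff}.
\end{proof}

There are three scenarios for the maximum.

\textit{Scenario 1: a stationary point.} Let $\mathcal S$ be the set of points of $\mathcal R$ at which both partial derivatives $F_x$ and $F_y$ of (\ref{eq.F}) vanish. The derivatives exist whenever $q<1$. The only exception is the corner $(1,1)$ when $\Lambda_0=0$, and it is not counted in $\mathcal S$.

\textit{Scenario 2: user 1 alone.} The candidate is $(\tilde x,1)$, where
\begin{equation}\label{eq.xt}
\tilde x=\frac1c\Big[1+\exp\frac{h(c)-h(ca)}{c-ca}\Big]^{-1}.
\end{equation}

\textit{Scenario 3: user 2 alone.} The candidate is $(1,\bar y)$, where $\bar y$ is given by (\ref{eq.xt}) with $b$ in place of $a$.

\begin{theorem}\label{theo.main}
For all $A_1,A_2>0$, $\Lambda_0\ge0$ and $T_s\ge\tau>0$, the set $\mathcal S$ has at most two points, and
\begin{equation}
C=\frac1{T_s}\max\Big\{F(x,y):\ (x,y)\in\mathcal S\cup\{(\tilde x,1),(1,\bar y)\}\Big\}.
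\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.main}.
\end{proof}

These are the candidates of \cite[Theorem 2]{JGWX}. Since $h(q)=h(1-q)$, the duty cycles $(1-\tilde x)/(1-a)$ and $(1-\bar y)/(1-b)$ are the quantities $\alpha_\tau(A_1,\Lambda_0)$ and $\alpha_\tau(A_2,\Lambda_0)$ of that paper. Its other two candidates are the intersections in $[0,1]^2$ of a curve $g_{MAC}$, which expresses $F_y=0$, with a line $f_{MAC}$, which results from eliminating the logarithm between $F_x=0$ and $F_y=0$. Under (\ref{eq.xy}) these intersections form the set $\mathcal S$. A missing intersection is replaced there by $\mu_1=\mu_2=0$, which has rate zero and does not affect the maximum.

\subsection{One Active User or Two?}
Set $\kappa=\sqrt{\beta\gamma/c}$. The proof of Theorem~\ref{theo.main} uses the ray and the function
\begin{equation}\label{eq.psi}
P(s)=\Big(\frac{\kappa}{\beta s},\frac{\kappa}{\gamma s}\Big),\qquad
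\psi(s)=\ln(s-1)+\ln(s+1)-\kappa s-\delta,
\end{equation}
defined for $s>0$ and $s>1$, respectively. They also determine which candidate is optimal.

\begin{theorem}\label{theo.unique}
Label the users so that $A_1\ge A_2$. Then $F$ has exactly one maximizer on $\mathcal R$.
\begin{enumerate}
\item If $\beta\tilde x\ge\gamma$, the maximizer is $(\tilde x,1)$, so only user 1 is active. There is no interior stationary point.
\item If $\beta\tilde x<\gamma$, the maximizer is $P(s^*)$, where $s^*$ is the smallest zero of $\psi$. It is the only interior stationary point, and both users are active.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.unique}.
\end{proof}

This accounts for the report in \cite[Section VI]{JGWX} that two intersections were never found numerically. The inequality $\beta\tilde x\ge\gamma$ is the KKT condition at $(\tilde x,1)$. Its necessity appears in \cite[Proposition 2]{JGWX}. Sufficiency of the KKT conditions, for a class of binary channels that includes this one, is due to Watanabe \cite{Wat}; see the account in \cite[Section III-A]{BW}.

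\section{SISO Capacity for Symmetric Users}\label{sect.sym}
If $A_1=A_2$, then $\beta=\gamma$. Since $\tilde x<1$, the second case of Theorem~\ref{theo.unique} applies, and the unique optimal duty cycles are
\begin{equation}\label{eq.sym}
\mu_1=\mu_2=\frac{1}{1-a}\Big(1-\frac1{s^*\sqrt c}\Big).
\end{equation}
This recovers the symmetric optimum of \cite[Section IV]{JGWX}, where an extension to more users is suggested. Equality of the duty cycles does extend.

\begin{theorem}\label{theo.sym}
For $M\ge2$ independent users with a common peak rate, every input that achieves the sum-rate capacity is on-off, with the same duty cycle for all users.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.sym}.
\end{proof}

For $M>2$ we do not claim that the common duty cycle is unique.

\section{MISO Capacity for Two Users}\label{sect.miso}
Now let user $m$ control $J_m$ transmitters with waveforms $\Lambda_{mj}(t)\in[0,A_{mj}]$, where $A_{mj}>0$. All arrival rates add at the receiver. The next statement is \cite[Theorem 5]{JGWX} without its upper bound on the dead time.

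\begin{theorem}\label{theo.miso}
For all $\Lambda_0\ge0$ and $T_s\ge\tau>0$, the MISO sum-rate capacity equals the SISO sum-rate capacity with peak rates $A_m=\sum_jA_{mj}$. Under every optimal input, the transmitters of a user are almost surely all off or all at their peaks throughout $\mathcal W$. In particular, they share one duty cycle.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.miso}.
\end{proof}

\section{Numerical Examples}\label{sect.num}
Both examples have $\Lambda_0=0$ and violate (\ref{eq.small}).

For $a=b=1/2$ we get $\psi(s)=\ln(s^2-1)-s\ln(27/4)+\ln27$, whose smallest zero is $s^*\approx1.156$. By (\ref{eq.sym}), $\mu_1=\mu_2\approx0.270$. The sum rate is about $0.250$ nats per sample, while one user alone achieves $\ln(5/4)\approx0.223$.

For $a=1/4$ and $b=1/2$ we get $\tilde x\approx0.679$ and $\gamma/\beta\approx0.601$. User 2 is therefore silent, $\mu_1\approx0.428$, and the sum rate is about $0.387$ nats per sample.

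\section{Conclusion}\label{sect.concl}
In terms of no-photon probabilities, the two-user sum rate is a function of their product minus a linear function. The four-candidate capacity formula follows from this form and the concavity of the logarithm, whenever the sampling period is at least the dead time. The same form shows that the optimal pair of duty cycles is unique and determines when the weaker user should be silent.

\appendices
\section{Proofs of the Main Results}
\subsection{Proof of Theorem \ref{theo.onoff}}\label{app.onoff}
The function $B$ is affine in each variable, so $\E B(S_1,S_2)=B(\E S_1,\E S_2)$ for any independent inputs. Hence (\ref{eq.mi}) can be written as
\begin{equation}\label{eq.gap}
I(\Lambda_1,\Lambda_2;Z)=F(\E S_1,\E S_2)-\E F(S_1,S_2).
\end{equation}
The function $F$ vanishes at the corners of $\mathcal R$ and is strictly concave in each variable, so it is positive on the rest of $\mathcal R$. Thus $I(\Lambda_1,\Lambda_2;Z)\le F(\E S_1,\E S_2)$, with equality exactly for on-off inputs. On-off inputs realize every point of $\mathcal R$, and the continuous function $F$ attains its maximum there. \hfill$\square$

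\subsection{Proof of Theorem \ref{theo.main}}\label{app.main}
\textit{Boundary.} The function $F(x,1)$ is $h(cx)$ minus its chord over $[a,1]$. Its unique maximizer lies in $(a,1)$ and satisfies $h'(cx)=[h(c)-h(ca)]/(c-ca)$, so it is $\tilde x$. If user 2 is always on instead of always off, an output $0$ is changed to $1$ with probability $1-b$, independently of user 1. The data processing inequality gives
\begin{equation}\label{eq.dpi}
F(x,b)\le F(x,1)\le F(\tilde x,1).
\end{equation}
In the same way, $F(a,y)\le F(1,y)\le F(1,\bar y)$. The maximum over the boundary is thus attained at $(\tilde x,1)$ or $(1,\bar y)$. An interior maximizer belongs to $\mathcal S$, so the formula for $C$ follows from Theorem~\ref{theo.onoff}.

\textit{Stationary points.} From (\ref{eq.F}),
\begin{equation}\label{eq.grad}
xF_x=q\,[h'(q)-\delta]-\beta x,\qquad yF_y=q\,[h'(q)-\delta]-\gamma y .
\end{equation}
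Every point of $\mathcal S$ therefore satisfies $\beta x=\gamma y$, so it equals $P(s)=(\kappa/(\beta s),\kappa/(\gamma s))$ for some $s>0$. At $P(s)$ we have $q=s^{-2}$, so $s>1$ and $h'(q)=\ln(s^2-1)$. On this ray, (\ref{eq.grad}) becomes
\begin{equation}\label{eq.ray}
xF_x=yF_y=\frac{\ln(s-1)+\ln(s+1)-\kappa s-\delta}{s^2}=\frac{\psi(s)}{s^2}.
\end{equation}
The function $\psi$ is strictly concave, so it has at most two zeros. \hfill$\square$

\subsection{Proof of Theorem \ref{theo.unique}}\label{app.unique}
Since $a\le b$ and $t\mapsto h(ct)$ is concave,
\[
\beta-\gamma=B_x(1,1)-B_y(1,1)=\frac{h(c)-h(ca)}{1-a}-\frac{h(c)-h(cb)}{1-b}\ge0 .
\]

\textit{Step 1: a boundary maximizer must be $(\tilde x,1)$, and it requires $\beta\tilde x\ge\gamma$.}
We have $F(x,b)\le F(x,1)$ and $F(a,y)\le F(1,y)$. Strict concavity in each variable then gives
\begin{equation}\label{eq.edge}
F_y(x,b)>0,\qquad F_x(a,y)>0\qquad\text{for all }(x,y)\in\mathcal R .
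\end{equation}
No maximizer lies on these two edges, so a boundary maximizer is $(\tilde x,1)$ or $(1,\bar y)$. At these points $F_x=0$ and $F_y=0$, respectively, and (\ref{eq.grad}) yields
\[
F_y(\tilde x,1)=\beta\tilde x-\gamma,\qquad F_x(1,\bar y)=\gamma\bar y-\beta<0 .
\]
Decreasing $x$ improves on $(1,\bar y)$. If $\beta\tilde x<\gamma$, decreasing $y$ improves on $(\tilde x,1)$.

\textit{Step 2: an interior stationary point must be $P(s^*)$, and it requires $\beta\tilde x<\gamma$.}
Let $P(s_0)$ be such a point, so that $\psi(s_0)=0$. As $s$ increases, $P(s)$ reaches the edge $x=a$ or $y=b$ at some $s_1>s_0$. By (\ref{eq.ray}) and (\ref{eq.edge}), $\psi(s_1)>0$. Concavity now forces $\psi<0$ on $(1,s_0)$, so $s_0$ is the smallest zero $s^*$.

As $s$ decreases from $s_0$, the point $P(s)$ reaches the boundary at $(\gamma/\beta,1)$, because $\gamma\le\beta$. If $\gamma<\beta$, this happens at some $s\in(1,s_0)$, and (\ref{eq.ray}) gives $F_x(\gamma/\beta,1)<0$. Hence the maximizer $\tilde x$ of the concave function $F(\cdot,1)$ is less than $\gamma/\beta$. If $\gamma=\beta$, the same conclusion is simply $\tilde x<1$.

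A maximizer exists, and it is either on the boundary or an interior stationary point. The two steps therefore prove both cases. \hfill$\square$

\subsection{Proof of Theorem \ref{theo.sym}}\label{app.sym}
Let $B$ be the function that is affine in each variable and agrees with $h(cx_1\cdots x_M)$ at the vertices of $[a,1]^M$. With this $B$, the argument of Appendix~\ref{app.onoff} shows that optimal inputs exist and are on-off.

Write $x_m=\E S_m$ and fix the input distributions of users $3,\dots,M$. Given their inputs, users 1 and 2 see the two-user channel with $c$ replaced by $cS_3\cdots S_M\in(0,1]$. For each such channel, (\ref{eq.coef}) gives $\beta=\gamma>0$. Averaging the conditional entropies, and using $H(Z)=h(cx_1\cdots x_M)$, we find that the sum rate has the form
\[
G(x_1x_2)-\bar\beta\,(x_1+x_2)
\]
for some function $G$ and some $\bar\beta>0$. If $x_1\ne x_2$, replacing both by $\sqrt{x_1x_2}\in[a,1]$ keeps the product and strictly lowers the sum, which raises the rate. So $x_1=x_2$ at an optimum, and the same holds for every pair of users. \hfill$\square$

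\subsection{Proof of Theorem \ref{theo.miso}}\label{app.miso}
The output depends on user $m$ only through $\Lambda_m=\sum_j\Lambda_{mj}\in[0,A_m]$. Every such waveform is realized by $\Lambda_{mj}=(A_{mj}/A_m)\Lambda_m$, so the two capacities agree. By Theorem~\ref{theo.onoff}, an optimal $\Lambda_m$ almost surely equals $0$ on $\mathcal W$ or equals $A_m$ on $\mathcal W$. In the first case every $\Lambda_{mj}$ equals $0$ there, and in the second every $\Lambda_{mj}$ equals $A_{mj}$. \hfill$\square$

\end{document}
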